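\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calL}{\mathcal{L}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Global and Uniform Convergence Rates of Newton-type Methods\\
with the Proximal Gradient Step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Newton-type methods that solve the fixed point equation of the proximal gradient method with one linear system per iteration. Shimmura and Suzuki proved fast convergence of these methods near the solution, but the required neighborhood can be arbitrarily small for a fixed condition number. We add a safeguard and a variable selection rule and obtain uniform rates from every initial value. For $L_1$ and group regularization, the inequality of quadratic convergence holds, with an explicit constant, at all but $O(s\kappa\log\kappa)$ iterations, where $s$ is the number of nonzero groups in the solution and $\kappa$ is the condition number. With an accelerated safeguard it holds at all but $s$ iterations. These counts do not involve the number of variables, the smallest nonzero coefficient, or a strict complementarity margin, and quadratic growth can replace strong convexity. For a strongly convex loss and any convex semialgebraic regularizer, we prove a uniform iteration bound of order $\log\log(1/\epsilon)$. We also prove a global, explicit superlinear rate for the BFGS variant, which is independent of the number of inactive variables in sparse problems.
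\end{abstract}

\section{Introduction}

Sparse estimation fits a model with many candidate variables in the expectation that few of them matter. It is natural to ask that the number of iterations needed to compute the estimate also be governed by those few variables. One would further like this number to stay bounded when some variable is on the verge of entering or leaving the model, as happens repeatedly when the regularization parameter is varied.

In this paper, we establish such guarantees for Newton-type methods applied to
\begin{align}\label{eq:problem}
\min_{x\in\R^n}\ \varphi(x):=f(x)+g(x),
\end{align}
with a smooth convex loss $f$ and a closed convex regularizer $g$. The main examples are the lasso \citep{lasso} and the group lasso \citep{grouplasso}.

The proximal gradient method has cheap updates and a linear rate. The proximal Newton method has a quadratic rate \citep{lee}, but each of its updates is itself a problem of the form (\ref{eq:problem}). A third approach applies the semismooth Newton method to the fixed point equation of the proximal gradient method, so that an update needs just one linear system \citep{patrinos,stella,xiao}. For strongly convex $f$ and any step size in that equation, \citet[Theorem~1]{shimmura} proved that this method converges locally superlinearly or quadratically, provided that the proximal map has a linear Newton approximation or a strong one, respectively. Their Theorems~2 and~3 treat a hybrid method that replaces $\nabla^2f$ by a BFGS matrix. They leave global convergence as future work.

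Globally convergent methods of this kind are available. Examples include \citet{patrinos}, \citet{ouyang}, who also analyze BFGS updates, and the recent work of \citet{zeng}, \citet{alphonse} and \citet{deng}. In these results, the fast rate is asymptotic. One can also start Newton steps once the support has been identified \citep{bareilles}. The standard bound on the identification time is of order $\kappa\log(1/\delta)$, where $\kappa$ is the condition number and $\delta$ is the smaller of the strict complementarity margin and the smallest nonzero coefficient in absolute value \citep{nutini}. This is unbounded even among lasso problems with a fixed design matrix. \citet{wang} obtained a global nonasymptotic rate $(c/\sqrt{k})^{k/2}$ for a proximal quasi-Newton method. There $c\ge n\kappa$, and each update solves a nonsmooth subproblem exactly.

We bound the \emph{number} of slow iterations, wherever they occur in the run. This removes the dependence on $\delta$. Let $s$ be the number of nonzero groups in the solution. Our contributions are as follows.
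\begin{enumerate}
\item[(1)] For $L_1$ and group regularization, a safeguarded Newton method satisfies $\|x^{(k+1)}-x^*\|\le\bar C\|x^{(k)}-x^*\|^2$, from any initial value, at all but $O(s\kappa\log\kappa)$ iterations. If the safeguard takes $O(\sqrt\kappa\log(s\kappa))$ accelerated gradient steps, there are at most $s$ exceptions (Theorem~\ref{thm:sparse}). Neither these counts nor $\bar C$ involves $n$ or $\delta$, and quadratic growth of $\varphi$ suffices.
\item[(2)] For strongly convex $f$ and any semialgebraic $g$, the safeguarded method reaches relative accuracy $\epsilon$ in $c_g\cdot O(\kappa\log\kappa+\log\log(1/\epsilon))$ iterations after an explicit initial phase, where $c_g$ depends only on $g$ (Theorem~\ref{thm:general}). The proof rests on a uniform version of the semismoothness theorem of \citet{bolte}.
\item[(3)] The BFGS variant converges globally at the rate $(\Omega/k)^{k/2}$ from any positive definite initial matrix. In sparse problems, $\Omega$ involves the number of active variables in place of $n$ (Theorem~\ref{thm:quasi}).
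\end{enumerate}
We are not aware of earlier bounds of these forms for methods that solve one linear system per iteration. Examples show that the unmodified methods of \citet{shimmura} admit no such bounds, and that the factor $s$ in the first count of (1) is necessary.

Several ideas come from earlier work. Interleaving Newton and proximal gradient steps appears in \citet{patrinos}, and identifying active sets from a residual appears in \citet{facchinei}. Charging slow progress to finitely many scales of the solution is the principle behind the linear programming bounds of \citet{tardos} and \citet{vavasis}, and the quadratic programming bounds of \citet{granot} and \citet{cui}. For quadratic problems with an M-matrix, \citet{martinez} grow a subset of the optimal support by repeated accelerated solves. Our results carry this principle over to the rate of Newton's method for nonquadratic losses and nonpolyhedral regularizers.

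Section~\ref{sec:background} fixes the assumptions and collects the tools. Sections~\ref{sec:newton} and~\ref{sec:quasi} treat the Newton and quasi-Newton methods. Section~\ref{sec:examples} gives the examples, and Section~\ref{sec:conclusions} discusses what remains open. The longer proofs are in the appendices.

\section{Background}\label{sec:background}

\subsection{Assumptions and Notation}

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\log_+t=\log\max\{1,t\}$. The loss $f:\R^n\to\R$ is convex and twice continuously differentiable, $g$ is proper, closed and convex, and $x^*$ minimizes $\varphi$. The initial value $x^{(1)}$ is any nonoptimal point at which $g$ is finite. We assume the \emph{quadratic growth} condition
\begin{align}\label{eq:growth}
\varphi(x)-\varphi(x^*)\ge\frac\mu2\|x-x^*\|^2
\quad\text{for }x\in\calL:=\{x\mid\varphi(x)\le\varphi(x^{(1)})\},
\end{align}
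with $\mu>0$, and consider two cases.

\begin{description}
\item[General case.] The loss $f$ is $\mu$-strongly convex, which implies (\ref{eq:growth}). This is the setting of \citet{shimmura}. We put $E=\R^n$.
\item[Sparse case.] The vector $x$ is partitioned into groups $x_1,\dots,x_J$, and $g(x)=\sum_j\lambda_j\|x_j\|$ with $\lambda_j\ge0$. We put $S^*=\{j\mid x_j^*\ne0\}$, $s=|S^*|$, and $E=\{x\mid x_j=0\text{ for }j\notin S^*\}$.
\end{description}
The sparse case covers $L_1$ regularization, group regularization and unpenalized intercepts. Its loss need not be strongly convex. For instance, the lasso and the group lasso satisfy (\ref{eq:growth}) for some $\mu>0$ whenever the solution is unique \citep[see][Lemma~3.1]{deng}. We call a group \emph{curved} if it has at least two variables and a positive weight. Let $\underline\lambda$ be the smallest weight of a curved group. We set $\underline\lambda=\infty$ if there is none, and also in the general case.

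Fix any $\nu>0$. By decreasing $\mu$, we may assume $\mu\le1/\nu$. We measure errors by
\[
D(x)=\sqrt{2(\varphi(x)-\varphi(x^*))/\mu},\qquad
D_k=D(x^{(k)}),\qquad e_k=\|x^{(k)}-x^*\|.
\]
Thus $\|x-x^*\|\le D(x)\le D_1$ on $\calL$. On the ball $\calB=\{x\mid\|x-x^*\|\le3D_1\}$, let $L\ge1/\nu$ be a bound on $\|\nabla^2f\|$, and assume that $\nabla^2f$ is Lipschitz continuous with constant $M$. Define
\[
\kappa=\frac L\mu,\qquad C=\frac{M+L^2/\underline\lambda}{\mu},\qquad
i_\epsilon=\lceil\log_2\log_2(2/\epsilon)\rceil\quad(0<\epsilon<1).
\]
Note that $1\le\nu L\le\kappa$. In complexity bounds, $O(\cdot)$ hides only absolute constants, with the conventions $s\ge1$, $\kappa\ge2$ and $\epsilon\le1/16$.

\subsection{Proximal Gradient Method}\label{subsec:pg}

Let $\prox_{\eta g}(z)$ be the minimizer of $\eta g(\cdot)+\frac12\|\cdot-z\|^2$, and put
\[
T_\eta(x)=\prox_{\eta g}(x-\eta\nabla f(x)),\qquad
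F_\nu(x)=x-T_\nu(x),\qquad z^*=x^*-\nu\nabla f(x^*).
\]
The minimizers of $\varphi$ are exactly the fixed points of $T_\eta$, for any $\eta>0$. The backtracking step $T(x)$ is the point $y=T_\eta(x)$ for the first $\eta\in\{\nu,\nu/2,\nu/4,\dots\}$ such that
\begin{align}\label{eq:test}
f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac1{2\eta}\|y-x\|^2.
\end{align}
This search ends for every $x$, because the trial points stay bounded. We prove the following standard estimates in Appendix~\ref{app:pg}.

\begin{lemma}\label{lem:pg}
Let $x\in\calB$, $e=\|x-x^*\|$ and $z=x-\nu\nabla f(x)$.
\begin{enumerate}
\item[(a)] $\|z-z^*\|\le\nu Le$ and $\|F_\nu(x)\|\le2\kappa e$.
\item[(b)] $\|T(x)-x^*\|\le e$ and $D(T(x))\le\sqrt{2\kappa}\,e$.
\item[(c)] If $x\in\calL$, then $D(T(x))^2\le(1-\frac1{8\kappa})D(x)^2$ and $e\le4\kappa\|F_\nu(x)\|$.
\end{enumerate}
\end{lemma}

A \emph{safeguard} is any map $G$ such that, for some $\rho\in(0,1)$,
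\[
D(G(x))\le\rho D(x)\qquad(x\in\calL).
\]
We write $\ell=\log(1/\rho)$. By Lemma~\ref{lem:pg}(c), the single step $G=T$ is a safeguard with $1/\ell\le16\kappa$, and it uses no problem constants. If $\nabla f$ is $L$-Lipschitz on $\R^n$, then $i$ steps of FISTA from $x$ leave an objective gap of at most $2L\|x-x^*\|^2/(i+1)^2$ \citep[Theorem~4.4]{fista}. Hence $\lceil4\sqrt\kappa\rceil$ steps halve $D$, and restarted FISTA attains any prescribed $\rho$ with $O(\sqrt\kappa\log(2/\rho))$ gradients.

\subsection{Linear Newton Approximations}

Let $P=\prox_{\nu g}$. The B-subdifferential $\partial_BP(z)$ consists of the limits of Jacobians of $P$ along sequences of differentiability points tending to $z$. It is nonempty, and its elements are symmetric with $O\preceq V\preceq I$ \citep[Theorem~3.2]{stella}. We measure the error of linearization at scale $t>0$ by
\begin{align}\label{eq:omega}
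\omega(t)=\frac1t\sup\bigl\{\|P(z)-P(z^*)-V(z-z^*)\|\ \big|\ \|z-z^*\|\le t,\ V\in\partial_BP(z)\bigr\}.
\end{align}
We have $0\le\omega\le2$, and $t\omega(t)$ is nondecreasing. The map $\partial_BP$ is a \emph{linear Newton approximation} (LNA) of $P$ at $z^*$ if $\omega(t)\to0$ as $t\to0$. It is a \emph{strong} LNA if $\omega(t)/t$ stays bounded as $t\to0$.

The next lemma adds norm bounds to the nonsingularity result of \citet[Proposition~3]{shimmura}.

\begin{lemma}\label{lem:matrix}
Let $O\preceq V\preceq I$ and $U(B)=I-V(I-\nu B)$. Then $U(B)$ is nonsingular for every $B\succ O$. If $\mu I\preceq B\preceq LI$, then $\|\nu U(B)^{-1}V\|\le1/\mu$ and $\|U(B)^{-1}\|\le2\kappa$.
\end{lemma}
\begin{proof}
Let $\mu I\preceq B\preceq LI$ and $U=U(B)$. If $V\succ O$, then $U=V(V^{-1}-I+\nu B)$, and the second factor is at least $\nu\mu I$. This gives the first bound. The second follows from $U^{-1}=I+U^{-1}V(I-\nu B)$ and $\|I-\nu B\|\le\nu L$. For singular $V$, apply this to $(1-t)V+tI$ and let $t\downarrow0$. The inequality $\|Uh\|\ge\|h\|/(2\kappa)$ passes to the limit, and so do both bounds. Any $B\succ O$ is covered by this argument with other values of $\mu$ and $L$.
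\end{proof}

\subsection{Semialgebraic Functions}

A set is \emph{semialgebraic} if it is a finite union of sets defined by finitely many polynomial equations and inequalities. A function is semialgebraic if its graph is. Examples are the fused lasso, total variation, overlapping group and nuclear norm penalties, and the indicator of the positive semidefinite cone. We use four standard facts \citep{bochnak,dries}.
\begin{enumerate}
\item[(F1)] A set defined from semialgebraic sets by a first-order formula over $\R$ is semialgebraic.
\item[(F2)] A semialgebraic family of nonempty sets has a semialgebraic selection.
\item[(F3)] In a semialgebraic family of subsets of $\R$, each member is a disjoint union of points and open intervals whose number is bounded independently of the parameter. Given a semialgebraic family of real functions on these sets, the intervals can also be chosen so that the function is $C^1$ and monotone on each.
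\item[(F4)] A semialgebraic function $R:(0,1/2]\to\R$ satisfies $R(\delta)\le\delta^{-\gamma}$ for some integer $\gamma\ge1$ and all small $\delta$.
\end{enumerate}

\section{Safeguarded Linear Newton Method}\label{sec:newton}

\subsection{Procedure}

At a nonoptimal iterate $x=x^{(k)}$, compute
\[
z=x-\nu\nabla f(x),\qquad p=P(z),\qquad r=\|x-p\|=\|F_\nu(x)\|.
\]
In the general case, let $\hat x=x$ and $\hat p=p$, and choose any $V\in\partial_BP(z)$. In the sparse case, use a parameter $\theta_k>0$ to select the groups
\begin{align}\label{eq:select}
S=S_k=\{j\mid\|p_j\|>\theta_kr\}.
\end{align}
Then obtain $\hat x$, $\hat p$ and $V$ from $x$, $p$ and an element of $\partial_BP(z)$ by setting the blocks outside $S$ to zero. In both cases, for a symmetric matrix $B$, let $d(B)$ solve
\begin{align}\label{eq:step}
\bigl(I-V(I-\nu B)\bigr)d=\hat p-\hat x+V\bigl(\hat x-\nu\nabla f(\hat x)-z\bigr).
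\end{align}
If the matrix is singular, we set $d(B)=0$. In the general case, the right-hand side is $-F_\nu(x)$, so $d(\nabla^2f(x))$ is exactly the direction of \citet{shimmura}.

\begin{algorithm}[ht]
\caption{(Safeguarded Linear Newton Method) input: $x^{(1)}$}\label{alg:newton}
For $k=1,2,\dots$, stop if $F_\nu(x^{(k)})=0$, and otherwise perform the following steps.
\begin{enumerate}
\item (Selecting variables) Form $\hat x$, $\hat p$ and $V$ at $x=x^{(k)}$.
\item (Obtaining $d$) Put $d^{(k)}=d(\nabla^2f(x^{(k)}))$ and $w^{(k)}=\hat x+d^{(k)}$.
\item (Updating $x$) Let $\bar x$ be whichever of $T(x^{(k)})$ and $T(w^{(k)})$ has the smaller value of $\varphi$, and put $x^{(k+1)}=G(\bar x)$.
\end{enumerate}
\end{algorithm}

Whatever the point $w^{(k)}$ is, Lemma~\ref{lem:pg} shows that the iterates stay in $\calL$ and that
\begin{align}\label{eq:safe}
D_{k+1}\le\rho D_k,\qquad
D_{k+1}\le\rho\sqrt{2\kappa}\,\min\{e_k,\|w^{(k)}-x^*\|\}.
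\end{align}
Here we used that $w^{(k)}\in\calB$ if $\|w^{(k)}-x^*\|\le e_k$. Counts and sums below run over the iterations that are performed. If the algorithm stops, all later errors are taken to be zero.

\subsection{$L_1$ and Group Regularization}

In the sparse case, define for $j\in S$
\[
u_j=\frac{p_j}{\|p_j\|},\qquad Q_j=I-u_ju_j^T,\qquad
\Lambda_j=\frac{\lambda_j}{\|p_j\|}Q_j,
\]
and let $\Lambda$ be block diagonal with these blocks. Then $z_j=p_j+\nu\lambda_ju_j$, and the $j$th block of $V$ is $I-\nu\lambda_jQ_j/\|z_j\|=(I+\nu\Lambda_j)^{-1}$. Multiply the $j$th block row of (\ref{eq:step}) by $I+\nu\Lambda_j$ and use $\Lambda_jp_j=0$. The equation becomes $d_{S^c}=0$ and
\begin{align}\label{eq:reduced}
(B_{SS}+\Lambda)d_S=-\nabla f(\hat x)_S-(\lambda_ju_j)_{j\in S}-\Lambda\hat x_S.
\end{align}
For large enough $\theta_k$, the rule (\ref{eq:select}) never selects an inactive group. It omits an active group only while that group is small relative to the current error.

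\begin{lemma}\label{lem:select}
Suppose $\theta_k\ge10\kappa$. For $j\in S_k$, we have $\|p_j-x_j^*\|<\|p_j\|/2$ and $\|p_j\|\ge2e_k$. In particular, $S_k\subset S^*$. For $j\notin S_k$, we have $\|x_j^*\|\le3\kappa\theta_ke_k$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:pg}(c), $e_k\le4\kappa r$, so $\|p-x^*\|\le r+e_k\le5\kappa r\le\theta_kr/2$. This proves the claims for $j\in S_k$. For the other groups, $\|x_j^*\|\le\frac32\theta_kr$, and $r\le2\kappa e_k$ by Lemma~\ref{lem:pg}(a).
\end{proof}

\subsection{Convergence}

We split the error of a Newton step into a quadratic term and a term $\beta_k$ caused by nonsmoothness:
\[
\beta_k=\kappa e_k\,\omega(\kappa e_k)\quad\text{(general case)},\qquad
\beta_k=\Bigl(\sum_{j\in S^*\setminus S_k}\|x_j^*\|^2\Bigr)^{1/2}\quad\text{(sparse case)}.
\]
Let $\Pi$ be the orthogonal projection onto $E$. The following estimate is proved in Appendix~\ref{app:step}. Although $\Lambda_j$ is large for a small group, the constants do not depend on the sizes of the groups $x_j^*$.

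\begin{proposition}\label{prop:step}
Let $x^{(k)}\in\calL$ be nonoptimal and $H=\nabla^2f(x^{(k)})$. Suppose $Ce_k\le1/4$, $\beta_k\le e_k$, and, in the sparse case, $\theta_k\ge10\kappa$. Then $U(H)$ is nonsingular, $\|\hat x-x^*\|\le\sqrt2e_k$, and
\begin{align}
\|\hat x+d(H)-x^*\|&\le24\kappa Ce_k^2+9\kappa\beta_k,\label{eq:newtonerror}\\
\|d(B)-d(H)\|&\le\frac8\mu\|\Pi(B-H)d(B)\|\qquad\text{for every }B\succ O.\label{eq:perturb}
\end{align}
\end{proposition}

If $Ce_k>1/4$ or $\beta_k>e_k$, the right-hand side of (\ref{eq:newtonerror}) exceeds $e_k$. Hence (\ref{eq:safe}) gives, without these two conditions,
\begin{align}\label{eq:key}
e_{k+1}\le D_{k+1}\le\rho\kappa^{3/2}\bigl(34Ce_k^2+13\beta_k\bigr).
\end{align}
In the general case, (\ref{eq:safe}) and (\ref{eq:key}) already yield the rates of \citet[Theorem~1]{shimmura} from every initial value: convergence is superlinear under an LNA and quadratic under a strong LNA. If the Hessian is merely continuous, the same proof has $o(e_k)$ in place of $Ce_k^2$, which suffices for the superlinear rate. We now turn to the uniform bounds.

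\begin{theorem}\label{thm:sparse}
In the sparse case, let $\theta\ge10\kappa$, $\Gamma=78\kappa^{5/2}\theta$ and $\bar C=68\kappa^{3/2}C$. Among the iterations of Algorithm~\ref{alg:newton} with $10\kappa\le\theta_k\le\theta$, all but at most
\begin{align}\label{eq:N}
N=s\Bigl(1+\frac{\log(2\Gamma)}{\ell}\Bigr)
\end{align}
satisfy
\begin{align}\label{eq:quadratic}
\|x^{(k+1)}-x^*\|\le D_{k+1}\le\bar C\|x^{(k)}-x^*\|^2.
\end{align}
If $2\Gamma\sqrt s\,\rho\le1$, then $N$ can be replaced by $s$.
\end{theorem}
\begin{proof}
We consider only iterations with $10\kappa\le\theta_k\le\theta$, and call one \emph{slow} if it violates (\ref{eq:quadratic}). At a slow iteration, the quadratic term in (\ref{eq:key}) is less than $D_{k+1}/2$. Thus $0<D_{k+1}\le26\rho\kappa^{3/2}\beta_k$, which implies
\begin{align}\label{eq:charge}
1\le\sum_{j\in S^*\setminus S_k}\min\{1,a_{jk}^2\},\qquad
a_{jk}:=\frac{26\rho\kappa^{3/2}\|x_j^*\|}{D_{k+1}}.
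\end{align}

Fix a group $j\in S^*$ that is omitted at least once. By Lemma~\ref{lem:select}, $\|x_j^*\|\le3\kappa\theta D_k$ whenever $j\notin S_k$. Since $D_k\to0$, there is a last such iteration $k_j$. For $k=k_j-i$ with $i\ge1$, (\ref{eq:safe}) gives
\[
\|x_j^*\|\le3\kappa\theta D_{k_j}\le3\kappa\theta\rho^{i-1}D_{k+1},
\]
so $a_{jk}\le\Gamma\rho^i$. The term with $k=k_j$ in (\ref{eq:charge}) is at most $1$. Summing (\ref{eq:charge}) over the slow iterations, we find that their number is at most $s$ times
\begin{align}\label{eq:sum}
\sum_{i\ge0}\min\{1,\Gamma^2\rho^{2i}\}
\le1+\int_0^\infty\min\{1,\Gamma^2\exp(-2\ell t)\}\,dt
=1+\frac{\log\Gamma+1/2}{\ell}\le1+\frac{\log(2\Gamma)}{\ell}.
\end{align}
This proves (\ref{eq:N}). If $s\ge1$ and $2\Gamma\sqrt s\,\rho\le1$, the number is at most $s+s\Gamma^2\rho^2/(1-\rho^2)<s+1$. Being an integer, it is at most $s$.
\end{proof}

\begin{corollary}\label{cor:complexity}
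In the sparse case with $\theta_k=\theta\ge10\kappa$, we have $D_{k+1}\le\epsilon D_1$ whenever
\begin{align}\label{eq:complexity}
k\ge\lceil\ell^{-1}\log_+(2\bar CD_1)\rceil+N+i_\epsilon.
\end{align}
If $C=0$, as for the lasso, $x^*$ is found exactly in at most $N+1$ iterations. Two choices of parameters give the following bounds for reaching $D_{k+1}\le\epsilon D_1$.
\begin{enumerate}
\item[(a)] Let $\theta_k=10\kappa$, and let $G$ be restarted FISTA as in Section~\ref{subsec:pg}, with $\rho=1/(2\Gamma\sqrt s)$. Then $s+i_\epsilon+2+\log_+(CD_1)$ iterations suffice. Each uses one linear system of order at most $\dim E$ and $O(\sqrt\kappa\log(s\kappa))$ gradients.
\item[(b)] Let $\theta_k=k$ and $G=T$, which requires no knowledge of $\mu$, $L$, $M$ or $s$. Then
\[
O\bigl(s\kappa\log(s\kappa)+\kappa\log_+(CD_1)+\log\log(1/\epsilon)\bigr)
\]
iterations suffice.
\end{enumerate}
\end{corollary}
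\begin{proof}
If $C=0$, the first iteration that satisfies (\ref{eq:quadratic}) produces $x^*$. Otherwise, let $R=\min\{D_1,1/(2\bar C)\}$. After $\lceil\ell^{-1}\log_+(2\bar CD_1)\rceil$ iterations, $D_k/(2R)\le1/2$. This ratio never increases, and (\ref{eq:quadratic}) implies $D_{k+1}/(2R)\le(D_k/(2R))^2$. After $i_\epsilon$ further iterations satisfying (\ref{eq:quadratic}), it is at most $\epsilon/2$. This proves (\ref{eq:complexity}).

For (a), use $N=s$ and $\ell\ge\log(136\kappa^{3/2})\ge1$.

For (b), suppose $k\ge10\kappa$ and $D_{k+1}>\epsilon D_1$. Apply the argument above with $\theta=k$, counting the iterations before $10\kappa$ as slow. It gives $k\le A+16s\kappa\log k$, where $A=O(s\kappa\log\kappa+\kappa\log_+(CD_1)+i_\epsilon)$. Since $\log k\le k/(32s\kappa)+\log(32s\kappa)$, we obtain $k\le2A+32s\kappa\log(32s\kappa)$.
\end{proof}

For a general regularizer, there are no groups to which slow iterations can be charged. \citet{bolte} proved that locally Lipschitz semialgebraic maps are semismooth, so that $\omega(t)\to0$ at each fixed $z^*$. This convergence is not uniform in $z^*$, even for $g(x)=|x|$. We show that the number and the logarithmic length of the intervals on which $\omega$ is large are nevertheless uniformly bounded.

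\begin{proposition}\label{prop:uniform}
Let $g$ be proper, closed, convex and semialgebraic. There are integers $m,\gamma\ge1$, depending only on $g$, with the following property. For all $\nu>0$, $z^*\in\R^n$ and $\delta\in(0,1/2]$, the set $\{t>0\mid\omega(t)>\delta\}$ defined by (\ref{eq:omega}) is covered by $m$ intervals of the form $[a,a\delta^{-\gamma}]$ with $a>0$.
\end{proposition}

\begin{theorem}\label{thm:general}
In the general case, suppose that $g$ is semialgebraic, and put $c_g=7(m+1)\gamma$. Then Algorithm~\ref{alg:newton} satisfies $D_{k+1}\le\epsilon D_1$ whenever
\[
k\ge\Bigl\lceil\frac{\log_+(MD_1/\mu)}{\ell}\Bigr\rceil
+c_g\Bigl(\frac{\log(47\kappa^{5/2})}{\ell}+\lceil\log_2\log_2(2/\epsilon)\rceil\Bigr).
\]
\end{theorem}

The proofs are in Appendices~\ref{app:uniform} and~\ref{app:general}. The constant $c_g$ is independent of $f$, $\nu$, $x^{(1)}$ and $x^*$. Since $\nu$ is arbitrary in Proposition~\ref{prop:uniform}, the same constant serves for $\lambda g$ with every $\lambda>0$. Theorem~\ref{thm:general} does not assume a strong LNA.

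\section{Safeguarded Hybrid Linear Quasi-Newton Method}\label{sec:quasi}

\subsection{Procedure}

Following \citet{shimmura}, we keep $V$ and approximate only $\nabla^2f$. We take the secant pair along the trial direction $d^{(k)}$, whether or not the trial point is used. In the sparse case, Lemma~\ref{lem:select} places these directions in $E$. The method therefore has to learn the Hessian only on $E$, although it does not know $E$ in advance.

\begin{algorithm}[ht]
\caption{(Safeguarded Hybrid Linear Quasi-Newton Method) input: $x^{(1)}$, $B^{(1)}\succ O$}\label{alg:quasi}
For $k=1,2,\dots$, stop if $F_\nu(x^{(k)})=0$, and otherwise perform the following steps.
\begin{enumerate}
\item (Updating $x$) Perform Steps 1--3 of Algorithm~\ref{alg:newton} with $d^{(k)}=d(B^{(k)})$.
\item (Updating $B$) If $d^{(k)}\ne0$, put
\[
h=\|T(x^{(k)})-x^{(k)}\|\frac{d^{(k)}}{\|d^{(k)}\|},\qquad
y=\nabla f(x^{(k)}+h)-\nabla f(x^{(k)}).
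\]
If $d^{(k)}=0$ or $y^Th=0$, keep $B^{(k+1)}=B^{(k)}$. Otherwise, put
\begin{align}\label{eq:bfgs}
B^{(k+1)}=B^{(k)}-\frac{B^{(k)}hh^TB^{(k)}}{h^TB^{(k)}h}+\frac{yy^T}{y^Th}.
\end{align}
\end{enumerate}
\end{algorithm}

\subsection{Efficiency}

The matrices $B^{(k)}$ remain positive definite, so (\ref{eq:step}) is always uniquely solvable by Lemma~\ref{lem:matrix}. With $G=T$, an iteration uses at most five gradients, one linear system and one BFGS update, besides the function values and proximal maps needed for backtracking. In the sparse case with $\theta_k\ge10\kappa$, the system (\ref{eq:reduced}) is symmetric positive definite and has order at most $\dim E$.

\subsection{Convergence}

Write $B_{EE}$ for the principal block of $B$ on $E$. We assume that
\begin{align}\label{eq:restricted}
\nabla^2f(x)_{EE}\succeq\mu I\qquad(x\in\calB),
\end{align}
which is automatic if $f$ is $\mu$-strongly convex. With $A=\nabla^2f(x^*)_{EE}$, we use the potential of \citet{byrd}:
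\[
\tilde B_k=A^{-1/2}B^{(k)}_{EE}A^{-1/2},\qquad
\Psi_k=\tr\tilde B_k-\log\det\tilde B_k-\dim E\ \ge0.
\]
For $B^{(1)}=I/\nu$, the eigenvalues of $\tilde B_1$ lie in $[1/\kappa,\kappa]$, and so $\Psi_1\le\kappa\dim E$.

\begin{theorem}\label{thm:quasi}
Assume (\ref{eq:restricted}). In the sparse case, let $\theta_k=\theta\ge10\kappa$. In the general case, suppose that $\partial_BP$ is an LNA of $P$ at $z^*$. For every $x^{(1)}$ and $B^{(1)}\succ O$, Algorithm~\ref{alg:quasi} has the following properties.
\begin{enumerate}
\item[(a)] It stops at $x^*$, or it converges to $x^*$ with $e_{k+1}/e_k\to0$.
\item[(b)] In the sparse case, let $N$ be given by (\ref{eq:N}). In the general case, suppose that $g$ is semialgebraic, and let $N=c_g(1+\ell^{-1}\log(2\kappa))$. Then, with an absolute constant $c_0$,
\[
\sum_k\Bigl(\frac{D_{k+1}}{D_k}\Bigr)^2\le
\Omega:=c_0\Bigl(N+\kappa^3\Psi_1+\frac{\kappa^3CD_1}{\ell}\Bigr),
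\]
and for every $k\ge1$,
\[
\|x^{(k+1)}-x^*\|\le D_{k+1}\le\Bigl(\frac\Omega k\Bigr)^{k/2}D_1.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:quasi}. In contrast with Theorems~2 and~3 of \citet{shimmura}, we assume neither a good initial value, nor closeness of $B^{(k)}$ to the Hessian, nor convergence of the iterates. In the sparse case with $G=T$, $\theta=10\kappa$ and $B^{(1)}=I/\nu$, we obtain $\Omega=O(\kappa^4(\dim E+CD_1))$.

\section{Examples}\label{sec:examples}

Both examples are lasso problems with $g(x)=\|x\|_1$ and can be checked by hand. We write $\mathbf1$ for the vector of ones.

\subsection{Cycling Arbitrarily Close to the Solution}

We embed in the lasso a cycling example for the primal-dual active-set method due to \citet{curtis}. Fix $\nu>0$, and for small $t>0$ let
\[
f(x)=\tfrac12x^THx-(\mathbf1+tb)^Tx,\qquad
H=\begin{pmatrix}4&5&-5\\5&9&-5\\-5&-5&7\end{pmatrix},\qquad
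b=\begin{pmatrix}2\\1\\-3\end{pmatrix}.
\]
The leading principal minors of $H$ are $4$, $11$ and $2$, so $H\succ O$. The solution is $x^*=t(\frac12,0,0)$, where $\nabla f(x^*)=-\mathbf1+t(0,\frac32,\frac12)$.

At each point in the table below, $z=\nu\mathbf1+x-\nu(Hx-tb)$ is positive for small $t$. The unmodified Newton method takes $\mathcal I=\{i\mid z_i>\nu\}$. Its next point vanishes outside $\mathcal I$ and solves $(Hx-tb)_{\mathcal I}=0$.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c|c}
x/t&(Hx-tb)/t&\mathcal I\\\hline
(0,0,0)&(-2,-1,3)&\{1,2\}\\
(\frac{13}{11},-\frac6{11},0)&(0,0,-\frac2{11})&\{1,3\}\\
(-\frac13,0,-\frac23)&(0,\frac23,0)&\emptyset
\end{array}
\]
Each row leads to the next, and the last leads to the first. The unmodified hybrid method with $B^{(1)}=H$ follows the same cycle, because the BFGS update preserves $H$. The cycle starts at distance $t/2$ from $x^*$. Hence the radii of convergence in Theorems~1 and~2 of \citet{shimmura} have no positive lower bound in terms of $\nabla^2f$, $g$ and $\nu$. In contrast, Corollary~\ref{cor:complexity} bounds the number of iterations of Algorithm~\ref{alg:newton} independently of $t$.

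\subsection{Necessity of the Factor $s$}

We adapt the usual chain construction for first-order lower bounds \citep{nesterov}. Let $n=s\ge2$, and let $H$ be tridiagonal with diagonal $(5,\dots,5,4)$ and off-diagonal entries $-2$. Put
\[
f(x)=\tfrac12x^THx-\mathbf1^Tx-2x_1.
\]
Then $I\preceq H\preceq9I$, so we can take $\nu=1$, $\kappa=9$ and $C=0$. The solution is $x_i^*=2^{-i}$, because $\nabla f(x^*)=-\mathbf1$.

If $x$ is supported on the first $i$ coordinates, then $\nabla f(x)_j=-1$ for $j>i+1$. Hence $T_\eta(x)$ is supported on the first $i+1$ coordinates for every $\eta$. Consider any method that starts at zero and keeps each variable at zero until some proximal gradient step makes it nonzero. After taking proximal gradient steps from $i<s$ points, its error is at least $2^{-i-1}$.

With $G=T$, Algorithm~\ref{alg:newton} is such a method and takes these steps from three points per iteration. It therefore needs at least $s/3$ iterations to reach $x^*$. Since $\bar C=0$, all but the last violate (\ref{eq:quadratic}). Thus the linear dependence on $s$ in (\ref{eq:N}) cannot be improved.

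\section{Conclusions}\label{sec:conclusions}

With a safeguard and a variable selection rule, the local results of \citet{shimmura} become global bounds that remain valid as the solution approaches degeneracy. For $L_1$ and group regularization, the number of iterations that are not quadratically convergent is controlled by the sparsity of the solution. For semialgebraic regularizers, the iteration count is of order $\log\log(1/\epsilon)$, uniformly in the position of the solution. The BFGS variant has an explicit global superlinear rate in both cases.

Some questions remain. The constant $c_g$ is not explicit and may grow quickly with $n$, so explicit values for regularizers such as the nuclear norm would be useful. The dependence of $\Omega$ on $\kappa$ is worse than in the local theory of BFGS for smooth problems \citep{rodomanov}. Our analysis assumes exact linear solves, and we have not measured the practical running time of the methods.

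\appendix

\section{Proof of Lemma~\ref{lem:pg}}\label{app:pg}

We have $\nabla f(x)-\nabla f(x^*)=\bar H(x-x^*)$ for an averaged Hessian with $O\preceq\bar H\preceq LI$, and $\|I-\eta\bar H\|\le\max\{1,\eta L\}$. Since the proximal map is nonexpansive, (a) follows. Moreover, $T_\eta(x)\in\calB$ for $\eta\le1/L$, so (\ref{eq:test}) holds for these $\eta$. The accepted step size is therefore at least $1/(2L)$.

Whenever $y=T_\eta(x)$ satisfies (\ref{eq:test}), Lemma~2.3 of \citet{fista} gives
\begin{align}\label{eq:threepoint}
\varphi(y)\le\varphi(v)+\frac1{2\eta}\bigl(\|x-v\|^2-\|y-v\|^2\bigr)\qquad(v\in\R^n).
\end{align}
Taking $v=x^*$ proves (b). For $x\in\calL$, take $v=x+t(x^*-x)$ with $t=1/(4\kappa)$. Convexity and (\ref{eq:growth}) give $D(T(x))^2\le(1-t+2\kappa t^2)D(x)^2$, which is the first part of (c).

Finally, let $y=T_{1/L}(x)$. Taking $v=x$ in (\ref{eq:threepoint}) shows $y\in\calL$. Taking $v=x^*$ and using (\ref{eq:growth}) then gives
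\[
\|y-x^*\|\le(1+1/\kappa)^{-1/2}e\le\bigl(1-\tfrac1{4\kappa}\bigr)e.
\]
Hence $e\le4\kappa\|x-y\|$. The quantity $\|x-T_\eta(x)\|$ is nondecreasing in $\eta$ \citep[Theorem~10.9]{beck}, so $\|x-y\|\le\|F_\nu(x)\|$. \qed

\section{Proof of Proposition~\ref{prop:step}}\label{app:step}

We drop the index $k$ and write $w=\hat x+d(H)$ and $H^*=\nabla^2f(x^*)$. In both cases, $\|\hat x-x^*\|^2\le e^2+\beta^2\le2e^2$. In particular, $\hat x\in\calB$, and the remainder
\[
a=H(\hat x-x^*)-\nabla f(\hat x)+\nabla f(x^*)
\]
satisfies $\|a\|\le\|H-H^*\|\|\hat x-x^*\|+\frac M2\|\hat x-x^*\|^2\le3Me^2$.

\paragraph{General case.}
Equation (\ref{eq:step}) gives
\begin{align*}
U(H)(w-x^*)&=P(z)-P(z^*)-V(z-z^*)+\nu Va,\\
U(H)(d(B)-d(H))&=\nu V(H-B)d(B).
\end{align*}
Since $\|z-z^*\|\le\kappa e$, Lemma~\ref{lem:matrix} yields $\|w-x^*\|\le2\kappa\beta+3Ce^2$, as well as (\ref{eq:perturb}).

\paragraph{Sparse case.}
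If $S$ is empty, then $w=0$, $d(B)=d(H)=0$, and the claims are immediate. Otherwise, for $j\in S\subset S^*$, put $u_j^*=x_j^*/\|x_j^*\|$ and $Q_j^*=I-u_j^*(u_j^*)^T$. Optimality gives $\nabla f(x^*)_j=-\lambda_ju_j^*$.

Let $\alpha_j=\|u_j-u_j^*\|$ if $j$ is curved, and $\alpha_j=0$ otherwise. For a selected group with one variable, Lemma~\ref{lem:select} shows $u_j=u_j^*$. Thus $\lambda_j(u_j-u_j^*)$, $\Lambda_j$ and $\lambda_jQ_j^*$ all vanish for selected groups that are not curved.

We first bound the $\alpha_j$. In the decomposition
\[
z_j-z_j^*=(p_j-x_j^*)+\nu\lambda_j(u_j-u_j^*),
\]
the two terms have inner product $\nu\lambda_j(\|p_j\|+\|x_j^*\|)(1-\langle u_j,u_j^*\rangle)\ge0$. By Lemma~\ref{lem:pg}(a),
\[
\sum_{j\in S}\bigl(\|p_j-x_j^*\|^2+\nu^2\lambda_j^2\alpha_j^2\bigr)\le\nu^2L^2e^2.
\]
With $M'=L^2/\underline\lambda$, so that $\mu C=M+M'$, it follows that
\begin{align}\label{eq:angles}
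\sum_{j\in S}\lambda_j\alpha_j^2\le M'e^2,\qquad
\sum_{j\in S}\|p_j-x_j^*\|\alpha_j\le\frac{\nu M'e^2}{2}\le\frac{M'e^2}{2\mu}.
\end{align}

Next we bound $K=H_{SS}+\Lambda$ from below. Let $h$ be supported on $S$. For small $|t|$, the point $x^*+th$ lies in $\calL$, and $t\mapsto\varphi(x^*+th)$ is twice continuously differentiable. Therefore (\ref{eq:growth}) implies
\[
\mu\|h\|^2\le h^TH^*h+\sum_{j\in S}\frac{\lambda_j}{\|x_j^*\|}\|Q_j^*h_j\|^2.
\]
For curved $j$, we have $\|Q_j^*h_j\|\le\|h_j-\langle u_j,h_j\rangle u_j^*\|\le\|Q_jh_j\|+\alpha_j\|h_j\|$. Lemma~\ref{lem:select} gives $\|x_j^*\|\ge\|p_j\|/2$ and $\|p_j\|\ge2e$. Using $H\succeq O$ and (\ref{eq:angles}), we obtain
\begin{align*}
\mu\|h\|^2&\le h^THh+Me\|h\|^2+\sum_{j\in S}\frac{4\lambda_j}{\|p_j\|}\bigl(\|Q_jh_j\|^2+\alpha_j^2\|h_j\|^2\bigr)\\
&\le4h_S^TKh_S+(M+2M')e\|h\|^2.
\end{align*}
Since $(M+2M')e\le2\mu Ce\le\mu/2$, we conclude that $K\succeq\frac\mu8I$. Hence $U(H)$ is nonsingular. By (\ref{eq:reduced}), $K(d(B)-d(H))_S=((H-B)d(B))_S$, which proves (\ref{eq:perturb}).

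It remains to prove (\ref{eq:newtonerror}). Equation (\ref{eq:reduced}) gives
\[
K(w-x^*)_S=a_S+H_{SS^c}x^*_{S^c}+\xi,\qquad
\xi_j=\lambda_j(u_j^*-u_j)-\Lambda_jx_j^*.
\]
Define $v=(v_j)_{j\in S}$ by $v_j=(\|p_j\|-\|x_j^*\|)Q_ju_j^*$ for curved $j$, and $v_j=0$ otherwise. For curved $j$, we have $u_j^*-u_j=Q_ju_j^*-\frac12\alpha_j^2u_j$. Consequently $\xi_j=\Lambda_jv_j-\frac12\lambda_j\alpha_j^2u_j$ for all $j\in S$. Moving $Kv$ to the left removes $\Lambda$ from the right-hand side:
\[
K\bigl((w-x^*)_S-v\bigr)=a_S+H_{SS^c}x^*_{S^c}-H_{SS}v-\tfrac12(\lambda_j\alpha_j^2u_j)_{j\in S}.
\]
Since $\|Q_ju_j^*\|\le\alpha_j$ for curved $j$, (\ref{eq:angles}) gives $\|v\|\le M'e^2/(2\mu)$. Also $\|(w-x^*)_{S^c}\|=\beta$. Therefore
\[
\|w-x^*\|\le\beta+\|v\|+\frac8\mu\Bigl(3Me^2+L\beta+L\|v\|+\frac{M'e^2}2\Bigr)
\le9\kappa\beta+\frac{24M+9\kappa M'}{\mu}e^2,
\]
which implies (\ref{eq:newtonerror}). \qed

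\section{Proof of Proposition~\ref{prop:uniform}}\label{app:uniform}

By (F1), $P(z)$ is semialgebraic in $(\nu,z)$, and so are its set of differentiability points, its Jacobian and its B-subdifferential. Hence $\omega$ is semialgebraic in $(\nu,z^*,t)$. By (F3), the set $X=\{t>0\mid\omega(t)>\delta\}$ is a union of at most $m$ points and intervals, with $m$ independent of $(\nu,z^*,\delta)$.

We first show that $X$ has bounded logarithmic length for fixed $\delta$. As in \citet{bolte}, we differentiate along a semialgebraic curve. For $t\in X$, the definition of $\partial_BP$ provides a point $z(t)$ at which $P$ has a Jacobian $V(t)$, such that
\[
\|z(t)-z^*\|<2t,\qquad
\|P(z(t))-P(z^*)-V(t)(z(t)-z^*)\|>\delta t.
\]
By (F2), we can choose $z(t)$ semialgebraically in $(\nu,z^*,\delta,t)$. Put
\[
u(t)=\frac{z(t)-z^*}t,\qquad h(t)=\frac{P(z(t))-P(z^*)}t.
\]
Both vectors have norm at most $2$. By (F3), for each of their $2n$ coordinates, $X$ splits into finitely many points and at most $m'$ open intervals on which that coordinate is $C^1$ and monotone. Here $m'$ depends only on $g$. Thus
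\[
\int_X(\|u'(t)\|+\|h'(t)\|)\,dt\le8nm'.
\]
At all but finitely many $t\in X$, differentiating $th(t)=P(z^*+tu(t))-P(z^*)$ gives $h+th'=V(u+tu')$. Since $\|V\|\le1$,
\[
\delta<\|h-Vu\|=t\|Vu'-h'\|\le t(\|u'\|+\|h'\|).
\]
It follows that $\int_Xdt/t\le8nm'/\delta$.

We now improve the dependence on $\delta$. Let $R(\delta)$ be the supremum of $b/a$ over all $\nu$, $z^*$ and $0<a\le b$ with $[a,b]\subset X$. Set $R(\delta)=1$ if there are none. We have shown that $R(\delta)\le\exp(8nm'/\delta)<\infty$. The function $R$ is semialgebraic by (F1), so (F4) gives $R(\delta)\le\delta^{-\gamma}$ for small $\delta$. Since $R$ is nonincreasing, this holds for all $\delta\le1/2$ after $\gamma$ is increased. Each of the at most $m$ pieces of $X$ therefore has a positive infimum $a$ and lies in $[a,a\delta^{-\gamma}]$. \qed

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

Here $C=M/\mu$. Put $k_0=\lceil\ell^{-1}\log_+(CD_1)\rceil$, $c=\log(47\kappa^{5/2})$ and $\sigma_k=\log(D_k/D_{k+1})\in[\ell,\infty]$. For $k>k_0$, we have $CD_k\le1$. Since $t\omega(t)$ is nondecreasing, $\beta_k\le\kappa D_k\omega(\kappa D_k)$. Thus (\ref{eq:key}) implies
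\begin{align}\label{eq:scale}
\max\{CD_k,\ \omega(\kappa D_k)\}\ge\exp(-\sigma_k-c).
\end{align}

Let $a>0$ and $b\ge c$, and consider the iterations $k>k_0$ with $a\le\sigma_k<b$. For each of them, (\ref{eq:scale}) shows that $\exp(-2b)<CD_k\le1$ or $\omega(\kappa D_k)>\exp(-2b)$. By Proposition~\ref{prop:uniform}, the corresponding numbers $\log D_k$ lie in $m+1$ intervals of length at most $2\gamma b$. Any two of these numbers differ by at least $a$. Hence there are at most $(m+1)(1+2\gamma b/a)$ such iterations.

Apply this bound with $(a,b)=(\ell,c)$, and with $(a,b)=(2^{i-1}c,2^ic)$ for $i=1,\dots,i_\epsilon$. The number of iterations $k>k_0$ with $\sigma_k<2^{i_\epsilon}c$ is at most
\[
(m+1)\Bigl(1+\frac{2\gamma c}\ell+(1+4\gamma)i_\epsilon\Bigr)
\le c_g\Bigl(\frac c\ell+i_\epsilon\Bigr)-1.
\]
Any other iteration $k>k_0$ has $\sigma_k\ge2^{i_\epsilon}c\ge\log(1/\epsilon)$, and so $D_{k+1}\le\epsilon D_k\le\epsilon D_1$. Unless the algorithm has stopped, such an iteration occurs within the stated number of steps. \qed

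\section{Proof of Theorem~\ref{thm:quasi}}\label{app:quasi}

All directions $d^{(k)}$ lie in $E$; in the sparse case this follows from Lemma~\ref{lem:select}. If $d^{(k)}\ne0$, regard it as a vector of $E$ and put
\[
\tilde h=\frac{A^{1/2}d^{(k)}}{\|A^{1/2}d^{(k)}\|},\qquad
\tau_k=\|(\tilde B_k-I)\tilde h\|.
\]
If $d^{(k)}=0$, put $\tau_k=0$. Let $\bar\tau_k=\min\{1,\tau_k\}$.

\begin{lemma}\label{lem:potential}
$\sum_k\bar\tau_k^2\le4\Psi_1+16C\sum_ke_k<\infty$.
\end{lemma}
\begin{proof}
We apply the argument of \citet{byrd} to the block on $E$. Suppose $d^{(k)}\ne0$. By Lemma~\ref{lem:pg}(b), $0<\|h\|\le2e_k$, so $x^{(k)}+h\in\calB$. We have $y=\bar Hh$, where $\bar H=\int_0^1\nabla^2f(x^{(k)}+th)\,dt$ satisfies $\|\bar H-\nabla^2f(x^*)\|\le2Me_k$. By (\ref{eq:restricted}), both $\bar H_{EE}$ and $A$ are at least $\mu I$. Hence $y^Th>0$, and the eigenvalues of $\tilde H=A^{-1/2}\bar H_{EE}A^{-1/2}$ lie between $(1+2Ce_k)^{-1}$ and $1+2Ce_k$.

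Because $h\in E$, taking the block on $E$ in (\ref{eq:bfgs}) shows that $\tilde B_{k+1}$ is the BFGS update of $\tilde B_k$ with the pair $(\tilde h,\tilde H\tilde h)$. Put $q=\tilde h^T\tilde B_k\tilde h$ and $t=\tilde h^T\tilde H\tilde h$. The update multiplies the determinant by $t/q$, so
\[
\Psi_{k+1}-\Psi_k=\Bigl(\frac{\|\tilde H\tilde h\|^2}t-1-\log t\Bigr)-\chi,\qquad
\chi=(q-1-\log q)+\frac{\tau_k^2-(q-1)^2}q.
\]
The first bracket is at most $2Ce_k+\log(1+2Ce_k)\le4Ce_k$. Both terms of $\chi$ are nonnegative. If $q\le2$, then $q-1-\log q\ge(q-1)^2/4$, and so $\chi\ge\tau_k^2/4$. If $q>2$, then $\chi\ge1-\log2>1/4$. Thus
\[
\bar\tau_k^2\le4(\Psi_k-\Psi_{k+1})+16Ce_k.
\]
This also holds when $d^{(k)}=0$. Summing and using $e_k\le\rho^{k-1}D_1$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quasi}]
We first show that
\begin{align}\label{eq:quasistep}
\min\{e_k,\|w^{(k)}-x^*\|\}\le72\kappa\bigl(Ce_k^2+\beta_k+\bar\tau_ke_k\bigr).
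\end{align}
Put $\zeta=8(Ce_k+\kappa\bar\tau_k)$. If $\zeta>1/2$ or $\beta_k>e_k$, the right-hand side exceeds $e_k$. Otherwise, $\tau_k=\bar\tau_k$ and Proposition~\ref{prop:step} applies. With $H=\nabla^2f(x^{(k)})$,
\[
\|\Pi(B^{(k)}-H)d^{(k)}\|\le(L\tau_k+Me_k)\|d^{(k)}\|.
\]
Hence (\ref{eq:perturb}) gives $\|d^{(k)}-d(H)\|\le\zeta\|d^{(k)}\|\le\zeta(\|w^{(k)}-x^*\|+\sqrt2e_k)$. Combining this with (\ref{eq:newtonerror}) and $\zeta\le1/2$ yields
\[
\|w^{(k)}-x^*\|\le48\kappa Ce_k^2+18\kappa\beta_k+3\zeta e_k,
\]
which proves (\ref{eq:quasistep}). By (\ref{eq:safe}),
\begin{align}\label{eq:quasikey}
e_{k+1}\le D_{k+1}\le102\rho\kappa^{3/2}\bigl(Ce_k^2+\beta_k+\bar\tau_ke_k\bigr).
\end{align}

Suppose the algorithm does not stop. Then $e_k\to0$ by (\ref{eq:safe}), and $\bar\tau_k\to0$ by Lemma~\ref{lem:potential}. In the sparse case, $\beta_k=0$ for large $k$ by Lemma~\ref{lem:select}. In the general case, $\beta_k=o(e_k)$ by the LNA property. Thus (\ref{eq:quasikey}) proves (a).

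For (b), put $b=177\kappa^{3/2}\ge102\sqrt3\,\kappa^{3/2}$. Using (\ref{eq:quasikey}), $D_{k+1}\le D_k$ and $\min\{1,t^2\}\le t$ for $t\ge0$, we obtain
\[
\Bigl(\frac{D_{k+1}}{D_k}\Bigr)^2\le\rho bCD_k+\rho b^2\bar\tau_k^2+\min\Bigl\{1,\frac{b^2\beta_k^2}{D_k^2}\Bigr\}.
\]
We have $\rho\sum_kD_k\le\rho D_1/(1-\rho)\le D_1/\ell$. By Lemma~\ref{lem:potential}, the first two terms sum to at most $4b^2\Psi_1+17b^2CD_1/\ell$. Let $\Sigma$ be the sum of the third terms.

In the sparse case, let $k_j$ be the last iteration that omits $j\in S^*$, if there is one. Lemma~\ref{lem:select} gives $\|x_j^*\|\le3\kappa\theta\rho^iD_{k_j-i}$. By (\ref{eq:sum}) with $3b\kappa\theta$ in place of $\Gamma$,
\[
\Sigma\le s\sum_{i\ge0}\min\{1,(3b\kappa\theta)^2\rho^{2i}\}
\le s\Bigl(1+\frac{\log(6b\kappa\theta)}\ell\Bigr)\le2N.
\]
In the general case, $\beta_k/D_k\le\kappa\omega(\kappa D_k)$, and the numbers $\log D_k$ are at least $\ell$ apart. Proposition~\ref{prop:uniform} gives
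\begin{align*}
\Sigma&\le\int_0^1\#\Bigl\{k\ \Big|\ \omega(\kappa D_k)>\frac{\sqrt t}{b\kappa}\Bigr\}\,dt\\
&\le m\int_0^1\Bigl(1+\frac\gamma\ell\log\frac{b\kappa}{\sqrt t}\Bigr)dt
=m\Bigl(1+\frac{\gamma(\log(b\kappa)+1/2)}\ell\Bigr),
\end{align*}
which is at most an absolute constant times $N$.

This proves the bound on the sum. As in \citet{rodomanov}, the inequality between the arithmetic and geometric means then gives
\[
\frac{D_{k+1}^2}{D_1^2}=\prod_{i=1}^k\frac{D_{i+1}^2}{D_i^2}\le\Bigl(\frac\Omega k\Bigr)^k.\qedhere
\]
\end{proof}

\end{document}
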